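\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}

\title{Stability of Single-Snapshot ESPRIT: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fannjiang's stability theorem bounds the error in the single-snapshot ESPRIT matrix when the frequencies are separated by a little more than two Rayleigh lengths. We give a short, self-contained proof under slightly weaker hypotheses.

The discrete Ingham inequalities behind the theorem are obtained from a geometric sum and one integral, with no loss against the continuum constants. The perturbation theorem for pseudo-inverses is replaced by a direct computation with projections. One auxiliary bound in the original statement omits a noise term. We restore that term and show that it is needed.
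\end{abstract}

\section{Introduction}

Spectral estimation asks for the distinct frequencies $\om_1,\dots,\om_s\in[0,1)$ of an exponential sum, given the noisy samples
\[
y^\ep_k=y_k+\ep_k,\qquad y_k=\sum_{j=1}^s x_je^{-2\pi ik\om_j},\qquad k=0,\dots,M.
\]
The amplitudes $x_j$ are nonzero complex numbers, with least and greatest moduli $\xmin$ and $\xmax$. The noise is deterministic. Put
\[
\delta=\min_{j\ne l}\,\min_{n\in\ZZ}|\om_j-\om_l+n|,\qquad \rho=M\delta,
\]
so that $\rho$ is the separation measured in Rayleigh lengths ($1\text{ RL}=1/M$). If $s=1$, any $\delta>0$ will do. We write $\Phi^{n-1}$ for the $n\times s$ Vandermonde matrix with entries $e^{-2\pi ik\om_j}$, $0\le k<n$. All norms are Euclidean or spectral, and $\dagger$ denotes the pseudo-inverse.

\subsection{Single-Snapshot ESPRIT (SS-ESPRIT)}

We use the form of ESPRIT \cite{RK} studied by Fannjiang \cite{F}. For $1\le L<M$, define the Hankel matrices
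\[
H_1=[y_{k+l}],\qquad H_2=[y_{k+l+1}],\qquad 0\le k\le L-1,\quad 0\le l\le M-L.
\]
With $X=\diag(x_j)$ and $\Lambda=\diag(e^{-2\pi i\om_j})$, they factor as
\begin{equation}\label{van}
H_1=\Phi^{L-1}Y,\qquad H_2=\Phi^{L-1}\Lambda Y,\qquad Y=X(\Phi^{M-L})^T.
\end{equation}
When both Vandermonde factors have rank $s$, the matrices $H_1$ and $H_2$ have the same $s$-dimensional range. The nonzero eigenvalues of
\[
\Psi=H_1^\dagger H_2=Y^\dagger\Lambda Y
\]
are then those of $\Lambda YY^\dagger=\Lambda$, and they determine the frequencies.

The noisy samples give $H_1^\ep=H_1+E_1$ and $H_2^\ep=H_2+E_2$ in the same way. Let $\sigma_j$ and $\sigma_j^\ep$ be the singular values of $H_1$ and $H_1^\ep$, in decreasing order. Let $\hat H_1$ consist of the $s$ leading terms of a singular value decomposition of $H_1^\ep$. SS-ESPRIT estimates $\Psi$ by
\[
\hat\Psi=\hat H_1^\dagger H_2^\ep .
\]

The main result of \cite{F}, its Theorem 4, is an explicit bound on $\|\hat\Psi-\Psi\|$. The proof there imports Wedin's perturbation theorem for pseudo-inverses \cite{W,SS} and the discrete Ingham inequalities of Liao and Fannjiang \cite{LF}. We assume neither, and quote only two textbook facts \cite{SS}:
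\begin{itemize}
\item Weyl's inequality: $|\sigma_j^\ep-\sigma_j|\le\|E_1\|$.
\item Gershgorin's theorem: if a Hermitian matrix has all diagonal entries equal to $d$, and the moduli of the other entries sum to at most $r$ in each row, then its eigenvalues lie in $[d-r,d+r]$.
\end{itemize}

\section{Stability analysis}

We begin with the matrix estimate, which does not use the Hankel structure. Splitting the error by projections, as in \eqref{a} below, is standard \cite{W,SS}. The estimate \eqref{b} is what brings the constant down to $2$.

\begin{theorem}\label{pert}
Suppose that $H_1$ has rank $s$, that $\range(H_2)\subset\range(H_1)$, and that $\|E_1\|<\sigma_s$. Then
\begin{equation}\label{eta}
\|\hat\Psi-\Psi\|\le\eta:=\|H_1^\dagger\|\big(2\|\hat H_1^\dagger\|\,\|H_2^\ep\|\,\|E_1\|+\|E_2\|\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $A=H_1$, $G=\hat H_1^\dagger$ and $\kappa=\|G\|\|E_1\|$. Weyl's inequality gives $\sigma_s^\ep\ge\sigma_s-\|E_1\|>0$, so $\|G\|=1/\sigma_s^\ep$ and
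\begin{equation}\label{weyl}
\sigma_s\|G\|\le1+\kappa .
\end{equation}
The matrices $P=AA^\dagger$, $Q=A^\dagger A$, $\hat P=(A+E_1)G$ and $\hat Q=G(A+E_1)$ are orthogonal projections of rank $s$, and $G=G\hat P=\hat QG$. We claim that
\begin{align}
\|GA-Q\|&\le\sqrt2\,\kappa,\label{a}\\
\|AGw\|&\le\kappa\|w\|\qquad\text{whenever }Pw=0.\label{b}
\end{align}

To see \eqref{a}, note that $\hat Q(I-Q)=GE_1(I-Q)$ has norm at most $\kappa$. So does $(I-\hat Q)Q$, because both squared norms equal $1-\sigma_{\min}(\hat V^*V)^2$, where the columns of $V,\hat V$ are orthonormal bases of the ranges of $Q,\hat Q$. Thus $GA-Q=-GE_1Q-(I-\hat Q)Q$ is a sum of two terms with orthogonal ranges, each of norm at most $\kappa$.

To see \eqref{b}, let $\|w\|=1$, $v=\hat Pw$ and $g=AGw=v-E_1Gv$. If $v=0$, then $g=0$. Otherwise consider the triangle $0,g,v$ in $\CC^L=\mathbb R^{2L}$. Its base $[0,g]$ is orthogonal to $w$, so its height is at least $\langle v,w\rangle=\|v\|^2$. Hence
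\[
\|g\|\,\|v\|^2\le 2\,\text{area}\le\|v\|\,\|v-g\|\le\kappa\|v\|^2,
\]
which proves \eqref{b}.

Now take a unit vector $z$ and put $c=H_2^\ep z$, $f=E_2z$ and $w=(I-P)c=(I-P)f$. Then
\[
(\hat\Psi-\Psi)z=Gc-A^\dagger(c-f)=(GA-Q)A^\dagger c+r,\qquad r=Gw+A^\dagger f .
\]
By \eqref{b} and \eqref{weyl}, the two orthogonal components of $r$ satisfy
\[
\sigma_s\|Qr\|\le\|Ar\|\le\kappa\|w\|+\|Pf\|,\qquad
\sigma_s\|(I-Q)r\|\le\sigma_s\|Gw\|\le\kappa\|w\|+\|(I-P)f\|.
\]
The triangle inequality in $\mathbb R^2$ gives $\sigma_s\|r\|\le\sqrt2\,\kappa\|w\|+\|f\|$. Together with \eqref{a}, this yields
\[
\sigma_s\|(\hat\Psi-\Psi)z\|\le\sqrt2\,\kappa\big(\|Pc\|+\|(I-P)c\|\big)+\|f\|\le2\kappa\|c\|+\|f\|,
\]
and \eqref{eta} follows.
\end{proof}

To make $\eta$ explicit we need the extreme singular values of the Vandermonde factors. The sine weight, the use of diagonal dominance and the doubled window in the next proof come from Ingham's method \cite{I}, which was discretized in \cite{LF}. The simplification is that we never compare the discrete kernel with the continuous one. The discrete kernel has a classical closed form (cf.\ \cite{H}). We bound it by the integral of a convex function over an arc, and the separation makes these arcs disjoint.

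\begin{theorem}\label{ingham}
If $n$ is an integer with $n\delta\ge1$, then every unit vector $z\in\CC^s$ satisfies
\[
\frac2\pi\Big(n-\frac1{n\delta^2}\Big)\le\|\Phi^{n-1}z\|^2\le\frac{2\sqrt2}\pi\Big(2n+\frac1{2n\delta^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $N>n$ be an integer and put $h=1/(2N)$, so that $h<\delta/2$. Summing two geometric series and using $(1-e^{2\pi iu})^{-1}=\frac12(1+i\cot\pi u)$, we get, for $\om\not\equiv\pm h\pmod 1$,
\[
K(\om):=\sum_{k=0}^{N-1}\sin\frac{\pi k}N\;e^{2\pi ik\om}
=\frac{1+e^{2\pi iN\om}}4\big[\cot\pi(\om+h)-\cot\pi(\om-h)\big].
\]
On $(0,\pi/2]$ we have $\frac1t-\frac2\pi\le\frac{\cos t}t\le\cot t\le\frac1t$. Hence $K(0)=\cot\pi h$ lies between $\frac2\pi(N-1)$ and $\frac2\pi N$. For $\delta\le\om\le1-\delta$,
\[
|K(\om)|\le\frac\pi2\int_{\om-h}^{\om+h}\frac{du}{\sin^2\pi u}
\le\frac\pi{2N\delta}\int_{\om-\delta/2}^{\om+\delta/2}\frac{du}{\sin^2\pi u},
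\]
since the mean of a convex function over an interval with fixed midpoint increases with the length.

Fix $j$. The arcs of length $\delta$ centered at $\om_j-\om_l \pmod 1$, $l\ne j$, do not overlap and lie in $[\delta/2,1-\delta/2]$. The integral of $1/\sin^2\pi u$ over that interval is $\frac2\pi\cot\frac{\pi\delta}2\le\frac4{\pi^2\delta}$. Therefore
\[
\sum_{l\ne j}|K(\om_j-\om_l)|\le\frac2{\pi N\delta^2},
\]
which also holds trivially if $s=1$.

Put $p_k=\sum_jz_je^{-2\pi ik\om_j}$ and let $m\in\ZZ$. Evaluate the Hermitian form $[K(\om_j-\om_l)]_{j,l}$ at the unit vector $\Lambda^{-m}z$. Gershgorin's theorem gives
\[
\frac2\pi\Big(N-1-\frac1{N\delta^2}\Big)\le\sum_{k=1}^{N-1}\sin\frac{\pi k}N\,|p_{k-m}|^2\le\frac2\pi\Big(N+\frac1{N\delta^2}\Big).
\]
For the lower bound on $\|\Phi^{n-1}z\|^2=|p_0|^2+\dots+|p_{n-1}|^2$, take $N=n+1$ and $m=1$, and bound the weights by $1$. For the upper bound take $N=2n$ and $m=\lceil n/2\rceil$. All weights are nonnegative, and those of $p_0,\dots,p_{n-1}$ are at least $1/\sqrt2$.
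\end{proof}

From now on $L=\lfloor(M+1)/2\rfloor$, as in \cite{F}. Set
\[
\alpha=\frac{\xmin M}\pi\Big(1-\frac4{\rho^2}\Big),\qquad
\beta=\frac{2\sqrt2\,\xmax M}\pi\Big(1+\frac1{\rho^2}+\frac2M\Big).
\]
Both $n=L$ and $n=M-L+1$ satisfy $M\le2n\le M+2$. Applying Theorem \ref{ingham} to the two Vandermonde factors in \eqref{van} therefore gives the following.

\begin{corollary}\label{cor}
If $\rho>2$, then both factors have rank $s$, $\sigma_s\ge\alpha$ and $\|H_2\|\le\beta$.
\end{corollary}

We can now state the stability theorem.

\begin{theorem}[cf.\ {\cite[Theorem 4]{F}}]\label{main}
Suppose that $\rho>2$ and $\|E_1\|<\alpha$. Then $\|\hat\Psi-\Psi\|\le\eta$, with $\eta$ as in \eqref{eta}, and
\begin{equation}\label{three}
\|H_1^\dagger\|\le\frac1\alpha,\qquad
\|\hat H_1^\dagger\|\le\frac1{\alpha-\|E_1\|},\qquad
\|H_2^\ep\|\le\beta+\|E_2\|.
\end{equation}
Consequently
\begin{equation}\label{explicit}
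\eta\le\frac\pi{\xmin(1-4\rho^{-2})}
\left[\frac{4\sqrt2\,(1+\rho^{-2}+2/M)\,\xmax+2\pi\|E_2\|/M}{(1-4\rho^{-2})\,\xmin-\pi\|E_1\|/M}\,\frac{\|E_1\|}M+\frac{\|E_2\|}M\right].
\end{equation}
\end{theorem}

\begin{proof}
Corollary \ref{cor} and \eqref{van} supply the hypotheses of Theorem \ref{pert}. The corollary, Weyl's inequality and the triangle inequality give \eqref{three}. Substituting \eqref{three} into \eqref{eta} gives \eqref{explicit}.
\end{proof}

\begin{remark}
The statement in \cite{F} assumes more, namely $\rho>2(1-4\pi/M)^{-1/2}$. It also has the smaller number $\alpha-4\xmin$ in place of $\alpha$, and the larger number $\beta+3\sqrt2\,\xmax$ in place of $\beta$. Its formula for large $M$ is the right side of \eqref{explicit} without the terms $2/M$ and $2\pi\|E_2\|/M$. These vanish in the limit when $\|E_2\|=o(M)$.
\end{remark}

\begin{remark}
The bound on $\|H_2^\ep\|$ printed in \cite[(34)]{F} lacks the term $\|E_2\|$. It cannot hold in that form, because $\ep_M$ enters $H_2^\ep$ but not $E_1$, and so may be arbitrarily large. The error bound that it would give,
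\begin{equation}\label{printed}
\|\hat\Psi-\Psi\|\le\frac1\alpha\Big(\frac{2\beta\|E_1\|}{\alpha-\|E_1\|}+\|E_2\|\Big),
\end{equation}
is nevertheless true in the setting of Theorem \ref{main} whenever $\|E_2\|\le(2-\sqrt2)\beta$, and in particular whenever $\|E_2\|\le M\xmax/2$. Indeed, $\hat\Psi-\Psi=(GA-Q)\Psi+GE_2$ and $\|\Psi\|\le\beta/\alpha$, so \eqref{weyl} and \eqref{a} give
\[
\alpha\|\hat\Psi-\Psi\|\le\kappa\big(\sqrt2\,\beta+\|E_2\|\big)+\|E_2\|\le2\kappa\beta+\|E_2\|.
\]

Without a restriction on $E_2$, \eqref{printed} is false, also with the constants of \cite{F}. Take $M=2L-1$ large and $y_k=1+(-1)^k$. Let $\ep_k=-0.6$ for $k\le M-2$ and $\ep_{M-1}=0.6(L-1)$. Let $u$, $u'$ and $e$ be the constant, alternating and last coordinate unit vectors of $\mathbb R^L$. Then
\[
E_1=0.6L\,(ee^T-uu^T),\qquad H_1^\ep=L\,(u'u'^T+0.6\,ee^T+0.4\,uu^T).
\]
The hypotheses hold, since $\|E_1\|\le0.3(M+1)$ and $\alpha\sim M/\pi$. The three vectors are asymptotically orthonormal and $s=2$, so $\|Ge\|\sim1/(0.3M)$. This exceeds $1/\alpha$ for large $M$. Fix such an $M$ and let $\ep_M\to\infty$. The left side of \eqref{printed} grows like $\|Ge\|\,\ep_M$, and the right side only like $\ep_M/\alpha$.
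\end{remark}

\section{Conclusion}

Theorem \ref{main} recovers the stability theorem of \cite{F}, with its missing noise term restored, for every separation above $2$ RL.

The main saving is in Theorem \ref{ingham}. The proof in \cite{LF} estimates $K(0)$ by a Riemann sum and expands $K$ by Poisson summation. It then bounds the aliased terms, sums a series over the frequencies, absorbs an error proportional to $s$, and treats even and odd lengths separately. The cotangent formula replaces these steps with one integral and leaves no discretization error in the constants.

On the matrix side, Theorem \ref{pert} needs no estimate of $\hat H_1-H_1$ or of $\hat H_1^\dagger-H_1^\dagger$. It also justifies the constant $2$ in $\eta$. Wedin's inequality combined with $\|\hat H_1-H_1\|\le2\|E_1\|$, as in \cite[(19)--(20)]{F}, gives only $1+\sqrt5$.

Other proofs of Vandermonde bounds use the Beurling--Selberg extremal functions \cite{Mo} or the Montgomery--Vaughan form of Hilbert's inequality \cite{MV,AB2}. The better of these gives $\sigma_{\min}(\Phi^{n-1})^2\ge n-1/\delta$. That is stronger than Theorem \ref{ingham} at wide separation, but for large $M$ it does not yield $\sigma_s\ge\alpha$ in the range $2<\rho<4/(\pi-2)\approx3.5$. The analyses in \cite{AB1,LLF,HL} concern $s\times s$ formulations of ESPRIT or of the matrix pencil method, under different hypotheses. They go on to bound the errors in the eigenvalues, a separate step that we have not revisited.

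\end{document}
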